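\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\En}{{\mathcal E}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\taum}{\tau_{\rm mix}}
\newcommand{\taur}{\tau_{\rm rel}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Latent Dirichlet Allocation mixes in quadratic time up to finitely many weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior of Latent Dirichlet Allocation is usually explored with the collapsed Gibbs sampler. This chain is fast for some corpora and exponentially slow for others, and proofs of either behavior have relied on a detailed picture of the posterior. We prove a mixing theorem that needs no such picture. Fix the number of topics, the vocabulary, the priors and a bound on the number of long documents; short documents may be arbitrarily many. Then for \emph{every} corpus of $N$ tokens, the state space splits into a bounded number of classes such that after $O(N^2)$ steps from \emph{any} starting state, the law of the sampler is close in total variation to the posterior, except for the weights of the classes. The order $N^2$ is optimal. We also show that the worst case mixing time is at most a constant times $N^2$ plus the relaxation time, and that for long documents generated by the model the sampler equilibrates in time $\Theta(N^2)$ over a connected component of the set of nonnegative factorizations. The proof replaces the analysis of the posterior landscape by the o-minimality of the real exponential field.
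\end{abstract}

\noindent{\em AMS Subject classification:} 60J10, 62F15, 03C64\\
{\em Key words and phrases:} mixing time, Gibbs sampler, topic model, metastability, o-minimality\\
{\em Short title:} Quadratic time mixing for LDA

\section{Introduction}

Bayesian models with latent variables are routinely fitted by Gibbs sampling. The latent variables are resampled one at a time, and the state after many steps is treated as a draw from the posterior. How many steps this takes is seldom known. The posterior may have separated modes between which the chain practically never moves, and it may have flat ridges and degenerate saddles through which the chain moves only slowly. We show for Latent Dirichlet Allocation (LDA) that, whatever the data, all of these obstacles together affect only a bounded number of probabilities once a quadratic number of steps has been taken.

LDA, due to Blei, Ng and Jordan \cite{BNJ}, describes a corpus of nonempty documents over a vocabulary of $V\ge2$ words by means of $K\ge2$ topics. Each document $d$ has a distribution $\theta_d$ over topics and each topic $k$ has a distribution $\phi_k$ over words. These have independent Dirichlet priors with parameters $\alpha\in(0,\infty)^K$ and $\beta\in(0,\infty)^V$ respectively. Given $(\theta,\phi)$, each token of document $d$ independently receives a topic $k$ from $\theta_d$ and then a word from $\phi_k$. Only the words are observed. If there are $N$ tokens in all, their topics $Z=(Z(1),\ldots,Z(N))$ have a posterior distribution $\pi$ on $S=[K]^N$. The collapsed Gibbs sampler \cite{GS} picks a uniform token $i$ and resamples its topic from $\pi$ given the other topics $Z(-i)$. Its transition matrix $P$ is irreducible and reversible with spectrum in $[0,1]$, and its Dirichlet form is
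\[
\En(f)=\langle f,(I-P)f\rangle_\pi=\frac1N\sum_{i=1}^N\E\Var\big(f(Z)\mid Z(-i)\big).
\]
The relaxation time $\taur$ is the inverse of the spectral gap of $P$. The mixing time $\taum(\kappa)$ is the least $t$ with $\|P^t(z,\cdot)-\pi\|_{TV}\le\kappa$ for all $z\in S$.

Our starting point is a paper of Jonasson \cite{Jfast}. It treats two topics, two words, uniform priors and two documents of length $m$ with specified word frequencies. The posterior then lies along a two-dimensional ridge, and the paper gives a bound of order $m^2\log m$ for typical starting states. Jonasson expects little to change with more documents and words, as long as each word is frequent in each document. He asks what happens without that condition, and speculates that the order becomes $m^{3-2\ep}\log m$ when $\alpha=(\ep,\ep)$ with $\ep<1/2$. Unconditional fast mixing is out of the question, since some corpora have exponentially deep traps \cite{Jslow}. Nevertheless the quadratic time scale turns out to be universal.

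\begin{definition}
A corpus has shape $(D,L)$ if at most $D$ of its documents contain more than $L$ tokens.
\end{definition}

Thus shape $(D,0)$ means at most $D$ documents of arbitrary lengths, and shape $(0,L)$ means arbitrarily many documents of length at most $L$. Our main result is the following.

\begin{theorem}\label{tmain}
There is a number $M=M(K,V,D,L)$ with the following property. For all priors and every corpus of shape $(D,L)$, there is a partition of $S$ into at most $M$ classes $B_j$ such that
\begin{itemize}
\item[(a)] for every $f:S\to\R$,
\[
\sum_j\pi(B_j)\Var_{\pi(\cdot\mid B_j)}(f)\le CN^2\En(f);
\]
\item[(b)] for every $\kappa\in(0,1)$, every $z\in S$ and every $t\ge C(\kappa)N^2$,
\begin{equation}\label{emain}
\Big\|P^t(z,\cdot)-\sum_jP^t(z,B_j)\,\pi(\cdot\mid B_j)\Big\|_{TV}\le\kappa.
\end{equation}
\end{itemize}
The constants $C$ and $C(\kappa)$ may depend on $K,V,D,L,\alpha,\beta$, but not on the corpus.
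\end{theorem}

By (a), at most $M$ eigenvalues of $P$ exceed $1-1/(CN^2)$. By (b), after $O(N)$ sweeps the only error that can remain is in the weights of the classes. The model need not fit the data, the number of topics may be too large or too small, and the likelihood may be arbitrarily degenerate.

The proof also shows that no starting state is much worse than a warm start. The usual bound on $\taum$ in terms of $\taur$ loses a factor $\log(1/\min_z\pi(z))$, which here is of order $N$.

\begin{corollary}\label{crel}
For every corpus of shape $(D,L)$, $\taum(\kappa)\le C(\kappa)(N^2+\taur)$.
\end{corollary}

When the model does fit, the regions in which the sampler equilibrates can be identified. Let $2\le K\le\min(D,V)$. Let $\Theta$ be the compact polytope of pairs $(\theta,\phi)$ of stochastic matrices of sizes $D\times K$ and $K\times V$, and let $\M$ be the manifold of positive stochastic $D\times V$ matrices of rank $K$. One has $\dim\Theta-\dim\M=K^2-K$.

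\begin{definition}
The ridge of $p\in\M$ is $\Pi(p)=\{(\theta,\phi)\in\Theta:\theta\phi=p\}$. We call $p$ regular if $\Pi(p)$ is nonempty and, at each of its points, the restriction of $(\theta,\phi)\mapsto\theta\phi$ to the open face of $\Theta$ containing that point is a submersion into $\M$.
\end{definition}

\begin{theorem}\label{tridge}
Fix any priors and a regular $p$. Consider corpora of $D$ documents of length $m\to\infty$ in which the frequency of word $v$ in document $d$ tends to $p_{dv}$. There are $c>0$, disjoint sets $G_j\subseteq S$, one for each connected component of $\Pi(p)$, and a set $S_0\subseteq\bigcup_jG_j$ with $\pi(S_0)\ge1-e^{-cm}$ for large $m$, such that the following holds.
\begin{itemize}
\item[(a)] For each $\kappa\in(0,1)$ and all large $m$, if $z\in S_0\cap G_j$ and $C(\kappa)m^2\le t\le e^{cm}$, then $\|P^t(z,\cdot)-\pi(\cdot\mid G_j)\|_{TV}\le\kappa$.
\item[(b)] If $t=o(m^2)$, then for any partitions of $S$ into a bounded number of classes, the left hand side of (\ref{emain}) tends to $1$ in probability when $z$ is drawn from $\pi$.
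\end{itemize}
\end{theorem}

Part (b) shows that $N^2$ cannot be improved in Theorem \ref{tmain}. The hypothesis holds almost surely for corpora generated by the model. Indeed, at an interior point of $\Theta$ where $\theta\phi$ has rank $K$, the kernel of the differential is $\{(\theta A,-A\phi):A\mathbf 1=0\}$, so the map is a submersion there. Sard's theorem, applied to each face, then shows that $\theta\phi$ is regular for almost every $(\theta,\phi)$.

For $K=2$ the two topics lie on the line through the rows of $p$, one on each side of them. Hence the ridge has two components, exchanged by relabeling the topics. If also $D=V=2$ and $p_{11}<p_{21}$, then $(\phi_{11},\phi_{21},p_{11},p_{21})$ are local coordinates in which $\Theta$ is given by $0\le\phi_{11}\le p_{11}$, $p_{21}\le\phi_{21}\le1$ or its mirror image, so $p$ is regular. This covers the example of \cite{Jfast}, whose bound must accordingly be read up to relabeling. In that sense, for fixed $\kappa$ and typical starting states, the mixing time is of order exactly $m^2$ for all symmetric priors. In particular it is not of order $m^{3-2\ep}\log m$.

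\smallskip

The proof of Theorem \ref{tmain} rests on the observation that the posterior densities of all corpora of a given shape are given by a single formula, in which the counts are real parameters.

\begin{definition}
A subset of $\R^n$ is definable if it is described by a first order formula over the reals using real constants, $+$, $\cdot$, $<$ and $\exp$. A function is definable if its graph is. A family $f_a$, $a\in\R^k$, is definable if $(a,x)\mapsto f_a(x)$ is.
\end{definition}

For example, $x^y$ is definable for $x>0$, and so are derivatives and one-sided limits of definable functions. Wilkie \cite{Wilkie} proved that this structure is o-minimal. We use the following standard consequences; see \cite{vdD}.

\begin{theorem}\label{tomin}
Definable sets are Borel, and the following hold.
\begin{itemize}
\item[(i)] Let $f_a$ be a definable family of real functions on subsets of $\R$. The domain of $f_a$ splits, definably in $a$, into a uniformly bounded number of points and open intervals such that $f_a$ is $C^1$ and weakly monotone on each interval.
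\item[(ii)] If $A\subseteq\R^k\times\R^n$ is definable, there is a definable function which selects a point of $\{x:(a,x)\in A\}$ whenever that set is nonempty.
\end{itemize}
\end{theorem}

Section \ref{smain} proves Theorem \ref{tmain} in three steps. First, every definable measure satisfies a Poincar\'e inequality relative to a random partition into a bounded number of cells; this gives (a). Second, although sets of states come in order $N$ different sizes $e^{-u}$, only about $\sqrt\lambda$ of these sizes can hold the chain for time $N^2/\lambda$. Third, as the density of the chain flattens, it passes each size at a bounded cost in energy. Summing over dyadic $\lambda$ gives a total time of order $N^2$. Section \ref{sridge} proves Theorem \ref{tridge}.

\smallskip

{\bf Remarks on notation.} We write $[n]=\{1,\ldots,n\}$. The norms of $L^2(\pi)$ and $L^1(\pi)$ are $\|\cdot\|$ and $\|\cdot\|_1$. The letters $C$ and $c$ denote positive constants that may change from line to line. In statements about a definable family they depend only on the family. In statements about LDA they depend only on $K,V,D,L,\alpha,\beta$, and in Theorem \ref{tridge} also on $p$.

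\smallskip

{\bf Other remarks.} Jonasson and Magnusson \cite{JM} relate the mixing of LDA to the local maxima of a free energy. Recently Jonasson \cite{Jmf} proved sharp $N\log N$ asymptotics for mean-field chains with a nondegenerate attracting point; for full LDA these results are conditional on the landscape. Poincar\'e inequalities near a smooth manifold of optima are studied in \cite{GHS}, and diffusive behavior of Gibbs samplers for mixtures in \cite{AMZ}. Koehler, Lee and Vuong \cite{KLV} develop the consequences of having few slow eigenvalues, a property that Theorem \ref{tmain}(a) establishes for LDA. Valette and Valette \cite{VV} prove a uniform Poincar\'e inequality on definable domains, for Lebesgue measure and functions vanishing on the boundary.

Several ideas below are adapted from elsewhere. Lemma \ref{lprim} is a version with parameters of Rosenlicht's asymptotic integration in Hardy fields \cite{Ros}. Lemma \ref{lscales} is modeled on Yomdin's bound for near-critical values \cite{Yomdin} and Kurdyka's bound for gradient trajectories \cite{Kurdyka}. Following a chain through sets of increasing size goes back to conductance and spectral profiles \cite{MP,GMT}. The classes $B_j$ are obtained by the rounding used in spectral clustering \cite{PSZ}.

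\section{Proof of Theorem \ref{tmain}}\label{smain}

We start with two lemmas. The first lets us integrate without leaving the definable functions, at the price of a constant factor. It is proved in the appendix.

\begin{lemma}\label{lprim}
(i) For every definable family $w_a:\R\to[0,\infty)$ there is a definable family $W_a$ such that, for each $a$, $w_a\le W_a'\le Cw_a$ outside a finite set.

(ii) For every definable family $w_a:\R^n\to[0,\infty]$ there is a definable function $J$ with values in $[0,\infty]$ such that $\int w_a\le J(a)\le C\int w_a$ for all $a$.
\end{lemma}

The second is an elementary inequality of Hardy type.

\begin{lemma}\label{lcurve}
Let $\gamma:(0,1)\to\R^q$ be a $C^1$ curve of length at most $\ell$ whose speed $|\gamma'|$ is monotone. For $g\in C^1(\R^q)$,
\[
\int_0^1\!\!\int_0^1\big(g(\gamma(u))-g(\gamma(v))\big)^2du\,dv\le2\ell^2\int_0^1|\nabla g(\gamma(s))|^2ds.
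\]
\end{lemma}

\begin{proof}
For $u<v$, the integrand on the left is at most $\ell\int_u^v|\nabla g(\gamma(s))|^2|\gamma'(s)|ds$ by Cauchy--Schwarz. The pairs with $u<s<v$ have measure $s(1-s)$, and monotonicity gives $s(1-s)|\gamma'(s)|\le\ell$.
\end{proof}

Together they give a Poincar\'e inequality for arbitrary definable measures.

\begin{proposition}\label{ppart}
Let $w_a:\R^n\to[0,\infty)$ and $\psi_a:\R^n\to[0,1]^q$ be definable families. There are $M$, $C$ and a definable family of labelings $\sigma_{a,\omega}:\R^n\to[M]$, $\omega\in(0,1)^n$, such that whenever $w_a$ is integrable and $g\in C^1(\R^q)$,
\[
\int\min_{b\in\R^M}\int\big(g(\psi_a(x))-b_{\sigma_{a,\omega}(x)}\big)^2w_a(x)\,dx\,d\omega\le C\int|\nabla g(\psi_a(x))|^2w_a(x)\,dx.
\]
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Suppress $a$ and write $x=(y,s)\in\R^{n-1}\times\R$. Replacing $w$ by a comparable function changes both sides by bounded factors. By Lemma \ref{lprim}(i) we may therefore assume that $w=\partial_sW$ for a definable $W$, apart from finitely many $s$ for each $y$.

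By Theorem \ref{tomin}(i), the set $\{s:w(y,s)>0\}$ is, up to finitely many points, a disjoint union of definable open intervals $I_1(y),\ldots,I_k(y)$, some possibly empty, with the following properties. On each of them $W$ and $\psi$ are $C^1$ in $s$, $w=\partial_sW$, and $|\partial_s\psi|/w$ and all coordinates of $\psi$ are monotone. The number $k$ depends only on the families.

Let $w_j(y)$ be the increment of $W$ over $I_j(y)$. Replace it by $0$ if it is infinite, which for integrable $w$ happens only on a null set. For $u\in(0,1)$, let $\psi_{j,u}(y)$ be the value of $\psi$ at the point of $I_j(y)$ where $W$ has completed the fraction $u$ of its increment, and put $\psi_{j,u}(y)=0$ if $w_j(y)=0$. These functions are definable. In the coordinates $(j,y,u)$, the measure $w\,dx$ becomes $w_j(y)\,dy\,du$. The curve $u\mapsto\psi_{j,u}(y)$ has length at most $q$, and its speed $w_j|\partial_s\psi|/w$ is monotone.

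Apply the induction hypothesis to $(w_j,\psi_{j,u})$, with $(a,j,u)$ as parameter. This gives labelings $\sigma'_{j,u,\omega'}$ and a constant $C'$. For $\omega=(\omega',u)$, give a point $(y,s)$ with $s\in I_j(y)$ the label $(j,\sigma'_{j,u,\omega'}(y))$, and label the remaining points by any fixed label. For each $j$, use the constants $b$ that are optimal for $(w_j,\psi_{j,u})$. At the point with coordinates $(j,y,v)$,
\[
\big(g(\psi_{j,v}(y))-b\big)^2\le2\big(g(\psi_{j,v}(y))-g(\psi_{j,u}(y))\big)^2+2\big(g(\psi_{j,u}(y))-b\big)^2.
\]
Integrate with respect to $w_j(y)\,dy\,dv\,du\,d\omega'$ and sum over $j$. Lemma \ref{lcurve} bounds the first term and the induction hypothesis bounds the second, with total constant $4q^2+2C'$.
\end{proof}

We now turn to LDA. Call a document long if it has more than $L$ tokens and short otherwise. By adding empty documents and counting them as long, we may assume that there are exactly $D$ long ones. Let $X$ consist of $\phi$ and the vectors $\theta_d$ of the long documents. In affine coordinates, $X$ ranges over an open polytope of fixed dimension $n$. From now on $\Pro$ and $\E$ refer to the joint posterior of $(X,Z)$, and $\mu$ is the law of $X$.

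A {\em block} is either one token of a long document or a whole short document. Given $X=x$, the topics of different blocks are independent. The {\em type} $\tau$ of a block is the pair $(d,v)$ for a token with word $v$ in long document $d$, and the word sequence $(v_1,\ldots,v_l)$ for a short document. A block of type $\tau$ takes the value $\zeta$ with conditional probability $h_\tau(\zeta,x)/h_\tau(x)$, where $h_\tau(x)=\sum_\zeta h_\tau(\zeta,x)$ and, in the two cases,
\[
h_\tau(k,x)=\theta_{dk}\phi_{kv},\qquad h_\tau(\zeta,x)=\Gamma_\alpha(\zeta)\prod_{i=1}^l\phi_{\zeta_iv_i}.
\]
Here $\Gamma_\alpha(\zeta)$ is the prior probability of the topic sequence $\zeta$, a positive rational function of $\alpha$. If there are $N_\tau$ blocks of type $\tau$, then $\mu$ has density
\[
w_a(x)=a_0\prod_{d,k}\theta_{dk}^{\alpha_k-1}\prod_{k,v}\phi_{kv}^{\beta_v-1}\prod_\tau h_\tau(x)^{N_\tau},\qquad a=\big(a_0,\alpha,\beta,(N_\tau)_\tau\big),
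\]
where $a_0$ is the normalizing constant. Put
\[
\psi_a(x)=\Big(\sqrt{h_\tau(\zeta,x)/h_\tau(x)}\Big)_{\tau,\zeta}\in[0,1]^q.
\]
Extended by zero, $w_a$ and $\psi_a$ are definable families that depend only on $K,V,D,L$.

For $r>0$ and $\xi\in\R^q$, let $Q(\xi)=\xi+[0,r)^q$. Apply Proposition \ref{ppart} to $w$ and $(\psi-\xi)/r$, both multiplied by the indicator of $\{\psi\in Q(\xi)\}$, with $(a,r,\xi)$ as parameter. We obtain a partition of $\psi^{-1}(Q(\xi))$ into {\em cells} $A_j(\xi,\omega)$, $j\in[M]$, definable in $(a,r,\xi,\omega)$. This $M$ is the number in Theorem \ref{tmain}. For $f:S\to\R$, let $v_f(x)=\Var(f(Z)\mid X=x)$ and
\[
\Delta_f(\xi,\omega)=\sum_{j=1}^M\min_{b\in\R}\E\big[(f(Z)-b)^2;X\in A_j(\xi,\omega)\big].
\]

\begin{lemma}\label{ltransfer}
For every $f:S\to\R$,
\begin{itemize}
\item[(i)] $\E v_f(X)\le CN\En(f)$;
\item[(ii)] there is $g\in C^1(\R^q)$ with $g(\psi(x))=\E[f(Z)\mid X=x]$ and $|\nabla g(\psi(x))|^2\le4Nv_f(x)$;
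\item[(iii)] $\int\Delta_f(\xi,\omega)\,d\omega\le C(1+Nr^2)\,\E[v_f(X);\psi(X)\in Q(\xi)]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Condition on $X$ and apply the Efron--Stein inequality to the independent blocks. Within a short document, the conditional law has a density with respect to a product measure that is bounded above and below by constants depending on $\alpha$ and $L$. Variances and expected conditional variances are infima of integrals of squares, so the Efron--Stein inequality holds within that block up to a constant. Hence
\[
\E v_f(X)\le C\sum_i\E\Var(f(Z)\mid X,Z(-i))\le C\sum_i\E\Var(f(Z)\mid Z(-i)).
\]

(ii) For $y=(y_\tau)_\tau\in\R^q$ with all $y_\tau\ne0$, let $g(y)$ be the mean of $f$ when the blocks are independent and a block of type $\tau$ equals $\zeta$ with probability $y_{\tau\zeta}^2/|y_\tau|^2$. A smooth cutoff makes $g$ a $C^1$ function on $\R^q$ without changing it near the product of the unit spheres, which contains the image of the polytope. At $y=\psi(x)$, the derivative of $g$ in a unit direction $e$ is the conditional covariance of $f(Z)$ with a sum of independent terms $2e_{\tau\zeta}/y_{\tau\zeta}$, one for each block, where $\tau$ and $\zeta$ are the type and value of the block. Each term has second moment $4|e_\tau|^2\le4$. Now use Cauchy--Schwarz.

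(iii) We have $\E[(f(Z)-b)^2\mid X]=v_f(X)+(g(\psi(X))-b)^2$. Apply Proposition \ref{ppart} to $y\mapsto g(\xi+ry)$ and use (ii).
\end{proof}

For $f\ne0$, let $R(f)=N^2\En(f)/\|f\|^2$. Given a small constant $c_0\in(0,1]$ and $1\le\lambda\le c_0N$, we work at the scale $r=\sqrt{c_0/\lambda}$. If $R(f)\le\lambda$, then $(1+Nr^2)N\En(f)\le2c_0\|f\|^2$. By Lemma \ref{ltransfer} we can thus fix $c_0$ so that
\begin{equation}\label{egrid}
\sum_{\xi\in\xi_0+r\ZZ^q}\int\Delta_f(\xi,\omega)\,d\omega\le\frac18\|f\|^2\quad\text{whenever }R(f)\le\lambda,\ \xi_0\in\R^q.
\end{equation}
There are only finitely many corpora with $N<1/c_0$. For these, Theorem \ref{tmain} (with a single class) and Corollary \ref{crel} hold trivially. We therefore assume that $c_0N\ge1$.

\begin{lemma}\label{lcount}
For $1\le\lambda\le c_0N$, an orthogonal family of nonzero functions with $R(f)\le\lambda$ has at most $C\lambda^{q/2}$ members.
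\end{lemma}

\begin{proof}
Normalize the functions. For fixed $\omega$, the indicators of the events $X\in A_j(\xi,\omega)$, $\xi\in r\ZZ^q$, span a subspace of $L^2(\Pro)$ of dimension at most $M(1+1/r)^q$. The squared norms of the projections of the variables $f(Z)$ on this subspace sum to at most its dimension. By (\ref{egrid}), each squared norm is at least $7/8$ on average over $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}(a)]
Let $f_1,\ldots,f_k$ be orthonormal eigenfunctions of $N^2(I-P)$ for all its eigenvalues $\lambda_1,\ldots,\lambda_k$ in $(0,1]$. By Lemma \ref{lcount}, $k\le C$. Take $r=2$ and $\xi=0$, so that the $M$ cells cover the range of $X$. Lemma \ref{ltransfer} gives $\int\Delta_{f_i}(0,\omega)d\omega\le C\lambda_i$. Hence $\sum_i\Delta_{f_i}(0,\omega)/\lambda_i\le C$ for some $\omega$. With $\mathbf f=(f_i/\sqrt{\lambda_i})_{i\le k}$, it follows that there are points $\mathbf b_1,\ldots,\mathbf b_M\in\R^k$ such that
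\[
\E\min_j|\mathbf f(Z)-\mathbf b_j|^2\le C.
\]
Let $B_j$ consist of the states for which $j$ is the least index attaining the minimum, and discard empty classes. Write $\bar f$ for the conditional expectation of $f$ given the class. Then $\sum_i\|f_i-\bar f_i\|^2/\lambda_i\le C$.

Any $f$ is the sum of a constant, a combination $\sum_ia_if_i$ and a remainder belonging to eigenvalues above $1$. Both $\sum_ia_i^2\lambda_i$ and the squared norm of the remainder are at most $N^2\En(f)$. By Cauchy--Schwarz, $\|f-\bar f\|^2\le CN^2\En(f)$, which is (a).
\end{proof}

A direct spectral estimate from a worst case starting state would now cost an additional factor $N$. To avoid it we need the next lemma, whose point is that the exponent of $\lambda$ is $1/2$ regardless of the dimension.

\begin{lemma}\label{lscales}
For $1\le\lambda\le c_0N$ and $0<\delta\le1/2$, let $U(\lambda,\delta)$ be the set of integers $u$ for which some $f:S\to[0,1]$ satisfies
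\[
R(f)\le\lambda,\qquad\pi(f>0)\le e^{-u},\qquad\|f\|^2\ge\delta e^{-u}.
\]
Then $|U(\lambda,\delta)|\le C\sqrt\lambda\,\log(\lambda/\delta)$.
\end{lemma}

\begin{proof}
Take such $u$ and $f$. We first find a point near which cells of measure about $e^{-u}$ are common. Put $\nu(\xi)=\E[f(Z)^2;\psi(X)\in Q(\xi)]$. This function vanishes outside $[-1,1]^q$ and has integral $r^q\|f\|^2$. Integrating (\ref{egrid}) over $\xi_0\in[0,r)^q$ gives $\iint\Delta_f\,d\xi\,d\omega\le r^q\|f\|^2/8$. Call $(\xi,\omega)$ good if
\[
\Delta_f(\xi,\omega)\le\nu(\xi)/2\qquad\text{and}\qquad\nu(\xi)\ge2^{-q-2}r^q\|f\|^2.
\]
The pairs violating either one of these conditions contribute at most a quarter of $\iint\nu\,d\xi\,d\omega$, so the good pairs contribute at least half. By Fubini's theorem there is $y\in[0,1]^q$ such that at least half of the pairs with $y\in Q(\xi)$ are good.

For a good pair, let $b_j$ be the mean of $f(Z)$ given $X\in A_j=A_j(\xi,\omega)$. Then $\sum_j\mu(A_j)b_j^2=\nu-\Delta_f\ge\nu/2$, so $\mu(A_j)b_j^2\ge\nu/(2M)$ for some $j$. We have $0\le b_j\le1$, and Cauchy--Schwarz gives $\mu(A_j)^2b_j^2\le\nu\,\pi(f>0)$. Therefore
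\[
c\,\delta r^qe^{-u}\le\mu(A_j)\le2Me^{-u}.
\]
By Lemma \ref{lprim}(ii), $\mu(A_j(\xi,\omega))$ is comparable to a function $\tilde\mu_j$ that is definable in $(a,r,\xi,\omega)$. With $\ell=C\log(\lambda/\delta)\ge1$, every good pair thus satisfies
\begin{equation}\label{ecell}
e^{-u-\ell}\le\tilde\mu_j(\xi,\omega)\le e^{-u+\ell}\quad\text{for some }j\in[M].
\end{equation}

Condition (\ref{ecell}) no longer involves $f$. For $y\in[0,1]^q$ and real $u$, let $\chi(y,u)$ be the proportion of the pairs with $y\in Q(\xi)$ that satisfy it. By Lemma \ref{lprim}(ii) again, $\chi\le\tilde\chi\le C\chi$ with $\tilde\chi$ definable in $(a,r,\ell,y,u)$. Use Theorem \ref{tomin}(ii) to select a point $y(u)$ with $\tilde\chi(y(u),u)\ge1/2$ whenever there is one. We have shown that $y(u)$ is defined for all $u\in U(\lambda,\delta)$.

By Theorem \ref{tomin}(i), the curve $u\mapsto y(u)$ consists of a bounded number of pieces on which all coordinates are monotone. Hence it visits at most $C/r$ of the cubes $Q(\xi_0)$, $\xi_0\in r\ZZ^q$. Fix one such cube and consider the integers $u$ with $y(u)$ in it. Each has $\chi(y(u),u)\ge c$. The corners $\xi$ involved all lie in one cube of side $2r$, and a given pair $(\xi,\omega)$ satisfies (\ref{ecell}) for at most $M(2\ell+1)$ integers. So the sum of $\chi(y(u),u)$ over these $u$ is at most $2^qM(2\ell+1)$, and there are at most $C\ell$ of them. In all, $|U(\lambda,\delta)|\le C\ell/r$.
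\end{proof}

Next we follow the chain from an arbitrary initial distribution. Let $\rho_0$ be its density with respect to $\pi$. By reversibility the density at time $t$ is $\rho_t=P^t\rho_0$. We have
\begin{equation}\label{emax}
\rho_t\le1/\min_z\pi(z)\le e^{CN}.
\end{equation}
Indeed, $\pi(z)$ is at least the prior probability of $z$ together with the observed words. With prior probability at least $e^{-CN}$, all entries of $\phi$ and of all the $\theta_d$ exceed $1/(2KV)$, and then $z$ and the words have probability at least $(2KV)^{-2N}$.

Fix a Lipschitz function $\eta:\R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{u\in\ZZ}\eta(s-u)^2=1$ for all $s$. Cut the density into {\em levels}
\[
f_{u,t}=\sqrt{\rho_t}\;\eta(\log\rho_t-u),\qquad u\in\ZZ,
\]
with $f_{u,t}=0$ where $\rho_t=0$. Then $\sum_uf_{u,t}^2=\rho_t$. We call $\|f_{u,t}\|^2$ the mass of the level, and we ignore levels of mass zero. By the choice of $\eta$ and Markov's inequality,
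\begin{equation}\label{elevel}
f_{u,t}^2\le e^{u+1},\qquad\pi(f_{u,t}>0)\le e^{1-u}.
\end{equation}

\begin{lemma}\label{lbudget}
For every $u$, $\sum_{t\ge0}\En(f_{u,t})\le C$.
\end{lemma}

\begin{proof}
Let $y_t=e^{-u}\rho_t$ and $b(y)=\sqrt y\,\eta(\log y)$, so that $f_{u,t}=e^{u/2}b(y_t)$. Note that $b(y)$ is a Lipschitz function of $1/(1+y)$. For the convex function $\Phi(y)=y^2/(1+y)$ and $x,y\ge0$, it follows that
\[
\Phi(y)-\Phi(x)-\Phi'(x)(y-x)=\frac{(y-x)^2}{(1+y)(1+x)^2}\ge c\,(b(y)-b(x))^2.
\]
Take $y=y_t(Z)$ and $x=\E[y_t(Z)\mid Z(-i)]$. The linear term has mean zero, and the right hand side has mean at least $c\,\E\Var(b(y_t(Z))\mid Z(-i))$. The average of $x$ over $i$ is $y_{t+1}(Z)$, so convexity gives
\[
\E\Phi(y_t(Z))-\E\Phi(y_{t+1}(Z))\ge c\,\En(b(y_t))=c\,e^{-u}\En(f_{u,t}).
\]
Sum over $t$ and use $0\le\E\Phi(y_t(Z))\le\E y_t(Z)=e^{-u}$.
\end{proof}

\begin{proposition}\label{pdescent}
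Let $\ep,\Lambda\in(0,1]$. For every initial distribution there is a time $t\le C(\ep)N^2/\Lambda$ at which the levels with $R(f_{u,t})>\Lambda$ have total mass at most $\ep$. At that time there is a function $F$ with
\begin{equation}\label{eF}
\|F\|\le1,\qquad\|\rho_t-F^2\|_1\le\ep,\qquad N^2\En(F)\le\Lambda.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lbudget}, for all $u$ and all $s>0$,
\begin{equation}\label{etime}
\sum_{t:\,R(f_{u,t})>s}\|f_{u,t}\|^2\le CN^2/s.
\end{equation}
We bound the sum over $0\le t<T$ of the masses of the levels with $R>\Lambda$.

By (\ref{elevel}), the levels below some $-u_0(\ep)$ have total mass at most $\ep/4$ at each time. By (\ref{emax}), only $C(\ep)N$ other values of $u$ occur. Among these, the levels with $R>c_0N/2$ contribute at most $C(\ep)N^2$ over all times, by (\ref{etime}).

Divide the remaining levels into groups indexed by $j\ge0$ with $2^j\le c_0N$. Group $0$ has $\Lambda<R\le1$, and group $j\ge1$ has $2^{j-1}<R\le2^j$. At a given time, levels of equal parity have disjoint supports, so group $j$ has at most $C2^{jq/2}$ members by Lemma \ref{lcount}. Put $\delta_j=c\,\ep\,2^{-j(1+q/2)}$ with $c$ small. The members of mass less than $\delta_j$, taken over all groups, then have total mass at most $\ep/4$ at each time.

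If $f_{u,t}$ is in group $j$ and has mass at least $\delta_j$, then by (\ref{elevel}) the function $e^{-(u+1)/2}f_{u,t}$ shows that $u-1\in U(2^j,e^{-2}\delta_j)$. This set does not depend on $t$. By Lemma \ref{lscales} and (\ref{etime}), such levels contribute over all times at most
\[
\sum_{j\ge0}C(\ep)(j+1)2^{j/2}\,\frac{N^2}{2^j\Lambda}\le\frac{C(\ep)N^2}{\Lambda}.
\]
The whole sum is thus at most $\ep T/2+C(\ep)N^2/\Lambda$. Taking $T=\lceil2C(\ep)N^2/(\ep\Lambda)\rceil$ proves the first claim.

For the second, let $F^2$ be the sum of $f_{u,t}^2$ over the levels with $R\le\Lambda$. Since the Euclidean norm is $1$-Lipschitz, $\En(F)$ is at most the sum of $\En(f_{u,t})$ over these levels.
\end{proof}

The time in Proposition \ref{pdescent} depends on the initial distribution. To pass to a fixed time we use a wide gap in the spectrum. We also use that for the stationary chain $(Z_s)$ and any $G:S\to\R$,
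\begin{equation}\label{emove}
\E(G(Z_s)-G(Z_0))^2=2\langle G,(I-P^s)G\rangle_\pi\le2s\,\En(G).
\end{equation}

\begin{proof}[Proof of Theorem \ref{tmain}(b)]
Fix $\ep\in(0,1)$ and let $C_1\ge1$ be the constant $C(\ep)$ of Proposition \ref{pdescent}. Put $\Lambda_0=\ep^2$ and $\Lambda_{j+1}=\ep^4\Lambda_j/C_1$. By Lemma \ref{lcount} there is $j\le C$ such that $N^2(I-P)$ has no eigenvalue in $(\Lambda_{j+1},\Lambda_j]$. Let $T=\lfloor C_1N^2/(\ep^2\Lambda_j)\rfloor$. Then $T\le C(\ep)N^2$ and $T\Lambda_{j+1}\le\ep^2N^2$.

Given any $\rho_0$, Proposition \ref{pdescent} with $\Lambda=\ep^2\Lambda_j$ provides $t\le T$ and $F$ as in (\ref{eF}). Let $G$ be the projection of $F$ on the eigenfunctions with eigenvalue at most $\Lambda_{j+1}$. Then $\|F-G\|^2\le N^2\En(F)/\Lambda_j\le\ep^2$, so $\|\rho_t-G^2\|_1\le3\ep$. Also $N^2\En(G)\le\Lambda_{j+1}$. For $s\le T$, (\ref{emove}) and Cauchy--Schwarz give
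\[
\|P^s(G^2)-G^2\|_1\le\E|G(Z_s)^2-G(Z_0)^2|\le2\sqrt{2s\En(G)}\le3\ep.
\]
Hence $\|\rho_T-G^2\|_1\le6\ep$. By part (a), $\|G-\bar G\|\le C\ep$. So $\rho_T$ is within $C\ep$ in $L^1(\pi)$ of $(\bar G)^2$, which is constant on each class. Since conditional expectation is a contraction, $\|\rho_T-\bar\rho_T\|_1\le C\ep$, with $C$ independent of $\ep$.

As $T$ does not depend on $\rho_0$, the same bound holds at every time $t\ge T$, by restarting from $\rho_{t-T}$. The mixture in (\ref{emain}) has density $\bar\rho_t$, so it remains to take $\ep=c\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{crel}]
For $u\ge2$, the support of $f_{u,t}$ has measure at most $1/e$. So $\Var_\pi(f_{u,t})\ge(1-1/e)\|f_{u,t}\|^2$ and $R(f_{u,t})>N^2/(2\taur)$. Apply Proposition \ref{pdescent} with $\Lambda=\min(1,N^2/(2\taur))$. At some time $t\le C(\ep)(N^2+\taur)$, the density is within $\ep$ in $L^1(\pi)$ of $\sum_{u\le1}f_{u,t}^2$, which is bounded by $e^2$. A further $\lceil\taur\log(e^2/\ep)\rceil$ steps bring this function within $\ep$ of its mean, and the mean is within $\ep$ of $1$.
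\end{proof}

\section{Proof of Theorem \ref{tridge}}\label{sridge}

We use the notation of Section \ref{smain} with $L=0$ and $N=Dm$, and take $m$ large. If $p^{(m)}$ is the matrix of word frequencies, then $\mu$ is the prior reweighted by $e^{m\ell_m(\theta\phi)}$, where $\ell_m(p')=\sum_{d,v}p^{(m)}_{dv}\log p'_{dv}$. By Pinsker's inequality and the full support of the prior, every fixed neighborhood of $\Pi=\Pi(p)$ has $\mu$-measure exponentially close to $1$. In a chart of $\M$ centered at $p$, the functions $\ell_m$ converge in $C^2$ to a function with a nondegenerate maximum at $p$. They are therefore uniformly strongly concave on a small fixed ball.

\begin{lemma}\label{lridge}
The ridge has finitely many components $\Pi_j$, and these have neighborhoods $U_j$ in $\Theta$ such that for all $f:S\to\R$,
\begin{equation}\label{elocal}
\min_b\E[(f(Z)-b)^2;X\in U_j]\le CN^2\En(f).
\end{equation}
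Every fixed neighborhood of a point of $\Pi$ has $\mu$-measure bounded away from $0$. If $\delta_m\to0$, then the largest $\mu$-measure of a ball of radius $\delta_m$ tends to $0$.
\end{lemma}

\begin{proof}
Let $x_0\in\Pi$, and let $y_1,\ldots,y_l$ be the entries of $(\theta,\phi)$ that vanish at $x_0$. By regularity, they and $p'=\theta\phi$ can be completed to local coordinates $(y_1,\ldots,y_{K^2-K},p')$, in which $\Theta$ is given by $y_1,\ldots,y_l\ge0$. Thus $\Pi$ is locally connected. Being compact, it has finitely many components. By a {\em box} we mean a small neighborhood of $x_0$ in $\Theta$ which is a product of intervals for the $y_i$ and a ball centered at $p$ for $p'$.

Replace $y_i$ by $s_i=\sqrt{y_i}$ for $i\le l$. In these coordinates $\psi$ is smooth on the closure of the box. The density of $\mu$ is within constant factors of
\begin{equation}\label{ebox}
a_0\,e^{m\ell_m(p')}\prod_{i\le l}s_i^{2\gamma_i-1},
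\end{equation}
where $\gamma_i>0$ is the Dirichlet parameter of $y_i$. The integrals of $e^{m\ell_m}$ over any two fixed small balls centered at $p$ have ratio tending to $1$, so any two fixed boxes have comparable measures. Finitely many boxes cover $\Pi$, so each box has measure bounded away from $0$. This proves the second claim. The third follows from (\ref{ebox}), since $K^2-K>0$ and a ball of radius $\delta_m$ confines $y_1$ to an interval of length $C\delta_m$.

Each factor of the product measure (\ref{ebox}) satisfies a Poincar\'e inequality with a constant independent of $m$. For the one-dimensional factors, this is Lemma \ref{lcurve} applied to the quantile function. For $p'$ it is the Brascamp--Lieb inequality for strongly log-concave measures \cite{BL}. By tensorization and comparison of densities, the function $g$ of Lemma \ref{ltransfer}(ii) satisfies, for each box $U$,
\[
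\min_b\E[(g(\psi(X))-b)^2;X\in U]\le C\,\E|\nabla g(\psi(X))|^2\le CN^2\En(f).
\]
Let $U_j$ be a finite union of boxes, around points of $\Pi_j$, that covers $\Pi_j$. By connectedness, any two of these boxes are joined by a chain in which consecutive boxes share a point of $\Pi_j$. Such overlaps have measure bounded away from $0$. Hence the optimal constants $b$ of the boxes differ by at most $CN\sqrt{\En(f)}$, and the last display holds for $U_j$. Adding $\E v_f(X)$ gives (\ref{elocal}).
\end{proof}

We now transfer this to the state space. On $\Pi$ the matrix $\theta$ has rank $K$. So near $\Pi$, each topic $k$ has $\theta_{dk}\phi_{kv}\ge c$ for some $d$ and $v$. Since $p$ is positive, Chernoff's bound gives $c_1>0$ such that, outside a set of exponentially small $\pi$-measure, every topic has at least $c_1m$ tokens. Call such states balanced.

Define $\hat x(z)=(\hat\theta,\hat\phi)$ as follows. Let $\hat\theta_{dk}$ be the proportion of document $d$ assigned to topic $k$. Let $\hat\phi_{kv}$ be the number of tokens with topic $k$ and word $v$, divided by the larger of $c_1m$ and the number of tokens with topic $k$. One step of the chain changes $\hat x$ by $O(1/m)$. Given a balanced state $z$, the rows of $X$ are Dirichlet distributed, with total parameters of order $m$ and means within $O(1/m)$ of $\hat x(z)$. For each fixed $\delta>0$, the probability $\Pro(|X-\hat x(z)|>\delta\mid Z=z)$ is therefore exponentially small, uniformly over such $z$.

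Fix $\delta$ so small that the $\Pi_j$ are more than $3\delta$ apart and $U_j$ contains the $2\delta$-neighborhood of $\Pi_j$ in $\Theta$. Let $G_j$ be the set of balanced states with $\hat x(z)$ within $\delta$ of $\Pi_j$. No step leads from one $G_j$ to another, each $\pi(G_j)$ is bounded away from $0$, and $\pi(\bigcup_jG_j)\ge1-e^{-4cm}$ for some $c>0$, which we now fix. On $G_j$ we have $\Pro(X\in U_j\mid Z=z)\ge1/2$, so (\ref{elocal}) gives
\begin{equation}\label{eG}
\pi(G_j)\Var_{\pi(\cdot\mid G_j)}(f)\le CN^2\En(f).
\end{equation}
The stationary chain is outside $\bigcup_jG_j$ at some time up to $e^{cm}$ with probability at most $2e^{-3cm}$. Let $S_0$ be the set of starting states for which this probability is at most $2e^{-2cm}$. Then $S_0\subseteq\bigcup_jG_j$, and $\pi(S_0)\ge1-e^{-cm}$ by Markov's inequality.

For (a), start from $z\in S_0\cap G_j$. Proposition \ref{pdescent} with $\Lambda=\ep^2$ gives $t_0\le C(\ep)m^2$ and $F$ as in (\ref{eF}). By (\ref{eG}), the restriction of $F^2$ to $G_j$ is within $C\ep$ of a constant in $L^1(\pi)$, and hence so is that of $\rho_{t_0}$. The chain is in $G_j$ at time $t_0$ with probability $1-o(1)$, so
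\[
\|P^{t_0}(z,\cdot)-\pi(\cdot\mid G_j)\|_{TV}\le C\ep+o(1).
\]
For $s\le e^{cm}$, the measure $\pi(\cdot\mid G_j)P^s$ has density at most $1/\pi(G_j)$. Its distance from $\pi(\cdot\mid G_j)$ therefore equals its mass outside $G_j$, which is at most $2e^{-3cm}/\pi(G_j)$. Taking $\ep$ small proves (a).

For (b), (\ref{emove}) gives $\E|\hat x(Z_t)-\hat x(Z_0)|^2\le Ct/m^2\to0$. Choose $\delta_m\to0$ slowly and put $A_z=\{z':|\hat x(z')-\hat x(z)|\le\delta_m\}$. Then $P^t(z,A_z)\to1$ in $\pi$-mean. On the other hand $X-\hat x(Z)\to0$ in probability, so $\ep_m=\max_z\pi(A_z)\to0$ by the last claim of Lemma \ref{lridge}. For any partition into $k$ classes $B_j$,
\[
\sum_z\pi(z)\sum_jP^t(z,B_j)\pi(A_z\mid B_j)\le\ep_m\sum_j\sum_z\frac{\pi(z)P^t(z,B_j)}{\pi(B_j)}=k\ep_m.
\]
So the event $A_z$ separates the two measures in (\ref{emain}), and (b) follows. \hfill$\Box$

\medskip

{\bf Final remarks.} Section \ref{smain} used little about LDA. It needed conditionally independent blocks of boundedly many types, a definable posterior density and definable block probabilities, Lemma \ref{ltransfer}(i) and the bound (\ref{emax}). The same proof therefore gives Theorem \ref{tmain} and Corollary \ref{crel} for the collapsed Gibbs sampler of a latent class model with Dirichlet priors and a fixed number of categorical responses. There each block is a single label.

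The number $M$ and the constants come from finiteness and compactness arguments, and we have no explicit bounds for them. In particular, nothing is claimed when the vocabulary, the number of topics or the number of long documents grows with $N$. It would be interesting to know how fast $M$ must grow with these quantities.

\section{Appendix}

We prove Lemma \ref{lprim}. We work in an elementary extension of the real exponential field, where Theorem \ref{tomin} remains valid. The definable closure of a set $A$ is the set of elements definable from $A$; it is a field closed under $\exp$ and $\log$. We need the following consequence of Wilkie's model completeness theorem \cite{Wilkie}; see Jones and Wilkie \cite{JW}.

\begin{theorem}\label{tJW}
Every element of the definable closure of $A$ is a coordinate of a solution, with nonzero Jacobian determinant, of $k$ equations in $k$ unknowns $y_1,\ldots,y_k$, for some $k$. The equations are polynomial in $y_1,\ldots,y_k,e^{y_1},\ldots,e^{y_k}$, with coefficients in the field generated by $A$ and $\exp(A)$.
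\end{theorem}

Such solutions are isolated, hence finite in number, so all their coordinates belong to the definable closure of $A$.

\begin{proof}[Proof of Lemma \ref{lprim}]
(i) For a definable $W$ and a positive integer $n$, consider the set of $(a,s)$ at which $W_a'(s)$ exists and $w_a(s)/n\le W_a'(s)\le nw_a(s)$. It suffices to cover all pairs $(a,s)$ by finitely many such sets and a definable set with finite fibers over the $a$-space. For then we can make the sets disjoint, use the corresponding $W$ on each, and multiply by a constant. For fixed $a$ the pieces have only finitely many boundary points.

Suppose that there is no such cover. By the compactness theorem of first order logic, some elementary extension contains a point $(a,s)$ that belongs to none of these sets and to no definable set with finite fibers. Let $F$ be the definable closure of $\R$ and $a$, and let $H$ be that of $F$ and $s$. Then $s\notin F$. By o-minimality, every property of $s$ that is definable over $F$ holds on an open interval around $s$ with endpoints in $F\cup\{\pm\infty\}$. So $H$ is the field of germs at $s$ of $F$-definable functions, and differentiation is a derivation of $H$ that vanishes on $F$.

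Let $w\in H$ be the germ of $w_a$. Apply Theorem \ref{tJW} to $w$, differentiate the equations and solve for the $y_i'$ by Cramer's rule. This shows that $w$ lies in a field
\[
H_0=F(s,e^s,y_1,\ldots,y_k,e^{y_1},\ldots,e^{y_k})
\]
that is closed under differentiation and has finite transcendence degree over $F$.

Write $f\preceq g$ if $|f|\le n|g|$ for some positive integer $n$, write $f\asymp g$ if $f\preceq g\preceq f$, and write $f\prec g$ if $g\preceq f$ fails. By the choice of $(a,s)$,
\begin{equation}\label{eno}
\text{no }W\in H\text{ satisfies }W'\asymp w.
\end{equation}
For $f\ne0$ put $f^\dagger=f'/f$. Call $f\ne0$ {\em flat} if $f\asymp b$ for some $b\in F$, and {\em steep} otherwise. We make two observations.

First,
\begin{equation}\label{esteep}
h'\prec f^\dagger\quad\text{whenever }h\preceq1\text{ and }f\text{ is steep}.
\end{equation}
Otherwise $|h|\le n$ and $|f^\dagger|\le n|h'|$ hold, for some $n$, on an $F$-definable interval around $s$ on which $f$ and $h$ are $C^1$, $f$ has no zero and $h$ is monotone. Take $s_0\in F$ in this interval. By the mean value theorem, $\big|\log|f(s)/f(s_0)|\big|\le2n^2$, so $f$ is flat, a contradiction. It follows from (\ref{esteep}) that $f^\dagger\ne0$ for steep $f$, and that $g^\dagger\prec f^\dagger$ whenever $g$ is flat and $f$ is steep.

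Second, steep elements with $f_1^\dagger\succ f_2^\dagger\succ\cdots$ are algebraically independent over $F$. Indeed, a nontrivial product $g$ of integer powers of them has $g^\dagger\asymp f_i^\dagger$ for the first $f_i$ that occurs, so $g$ is steep. Thus no two terms of a nonzero polynomial over $F$ in the $f_i$ are related by $\asymp$, and the largest term cannot cancel.

By (\ref{eno}), $w$ is nonzero, and it is steep since $(bs)'=b$ for $b\in F$. Define elements of $H_0$ by
\[
w_0=w,\qquad e_j=w_j^\dagger,\qquad w_{j+1}=w/e_j.
\]
Every $w_j$ is steep, because $w_{j+1}\asymp b\in F$ would give $w\asymp(b\log|w_j|)'$. Also $e_{j+1}\not\asymp e_j$, because $w_{j+1}'=we_{j+1}/e_j$. Let $d_j$ be whichever of $e_j$ and $e_{j+1}$ has the larger absolute value, and write the other as $h_jd_j$. Then $h_j\prec1$, so (\ref{esteep}) gives $h_j'\prec h_jd_j$, that is, $h_j^\dagger\prec d_j$. Consequently
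\[
d_{j+1}\asymp e_{j+2}-e_{j+1}=(w_{j+2}/w_{j+1})^\dagger=(e_j/e_{j+1})^\dagger=\pm h_j^\dagger\prec d_j.
\]
Each $d_j$ is the logarithmic derivative of a steep element of $H_0$. By the second observation, $H_0$ has infinite transcendence degree over $F$. This contradiction proves (i).

(ii) Let $n=1$. If $w_a$ is infinite on an interval, put $J(a)=\infty$. Otherwise it is infinite at only finitely many points, which we may ignore, and we take $W_a$ from (i). By Theorem \ref{tomin}(i), $J(a)=\int W_a'$ is a sum of a bounded number of differences of one-sided limits of $W_a$ at definable points, so it is definable. The general case follows by induction and Tonelli's theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMZ} F. Ascolani, P. Manildo and G. Zanella, A fast non-reversible sampler for Bayesian mixture models, arXiv:2510.03226.

\bibitem{BNJ} D. M. Blei, A. Y. Ng and M. I. Jordan, Latent Dirichlet allocation, {\em J. Mach. Learn. Res.} {\bf 3} (2003), 993--1022.

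\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\em J. Funct. Anal.} {\bf 22} (1976), 366--389.

\bibitem{vdD} L. van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali, Mixing time bounds via the spectral profile, {\em Electron. J. Probab.} {\bf 11} (2006), 1--26.

\bibitem{GHS} Y. Gong, N. He and Z. Shen, Poincar\'e inequality for local log-Polyak-\L ojasiewicz measures: non-asymptotic analysis in low-temperature regime, arXiv:2501.00429.

\bibitem{GS} T. L. Griffiths and M. Steyvers, Finding scientific topics, {\em Proc. Natl. Acad. Sci. USA} {\bf 101} (2004), 5228--5235.

\bibitem{Jfast} J. Jonasson, Fast mixing for Latent Dirichlet Allocation, arXiv:1701.02960.

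\bibitem{Jslow} J. Jonasson, Slow mixing for Latent Dirichlet Allocation, {\em Statist. Probab. Lett.} {\bf 129} (2017), 96--100.

\bibitem{Jmf} J. Jonasson, The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes, arXiv:2610.08103.

\bibitem{JM} J. Jonasson and M. Magnusson, Rapid mixing in unimodal landscapes and efficient simulated annealing for multimodal distributions, arXiv:2101.10004.

\bibitem{JW} G. O. Jones and A. J. Wilkie, Locally polynomially bounded structures, {\em Bull. London Math. Soc.} {\bf 40} (2008), 239--248.

\bibitem{KLV} F. Koehler, H. Lee and T.-D. Vuong, Efficiently learning and sampling multimodal distributions with data-based initialization, arXiv:2411.09117.

\bibitem{Kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, {\em Ann. Inst. Fourier} {\bf 48} (1998), 769--783.

\bibitem{MP} B. Morris and Y. Peres, Evolving sets, mixing and heat kernel bounds, {\em Probab. Theory Related Fields} {\bf 133} (2005), 245--266.

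\bibitem{PSZ} R. Peng, H. Sun and L. Zanetti, Partitioning well-clustered graphs: spectral clustering works!, {\em SIAM J. Comput.} {\bf 46} (2017), 710--743.

\bibitem{Ros} M. Rosenlicht, The rank of a Hardy field, {\em Trans. Amer. Math. Soc.} {\bf 280} (1983), 659--671.

\bibitem{VV} A. Valette and G. Valette, Uniform Poincar\'e inequality in o-minimal structures, arXiv:2111.05019.

\bibitem{Wilkie} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, {\em J. Amer. Math. Soc.} {\bf 9} (1996), 1051--1094.

\bibitem{Yomdin} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, {\em Math. Ann.} {\bf 264} (1983), 495--515.

\end{thebibliography}

\end{document}
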